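\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\PW}{\mathbb{P}_W}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cip}{\stackrel{\mathbf{P}}{\longrightarrow}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title{\textsc{Normal limits and exact efficiency for a change-point that depends on many covariates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a random design regression in which the law of the response jumps when a predictor $Z$ crosses the change-point $W'\zeta_0$, a linear function of $p$ covariates. For fixed $p$ the limit theory is compound Poisson. We prove that it becomes Gaussian when $p\to\infty$ and $p/n\to0$, at any speed. The posterior mean locates the change-point with root mean square error $(1+o_{\Prob}(1))\,p/(nJ_n)$, where $J_n$ is an explicit information number, and no estimator has a smaller constant in the local minimax sense. For covariate values outside a set of vanishing probability, the estimated change-point is asymptotically normal, a Bernstein--von Mises theorem holds in Kolmogorov distance, and credible intervals are asymptotically exact confidence intervals. If the two response laws are fixed and free of the covariates, they need not be known. We assume sub-Gaussian covariates whose projections obey a central limit theorem (independent coordinates suffice), a bounded conditional density of $Z$ that is continuous and nondegenerate at the change-point, separated response laws whose log-likelihood ratio has an exponential moment, and a slowly varying prior with bounded support.
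\end{abstract}

\section{Introduction}
The dose, age or income at which a response changes abruptly is rarely the same for every subject. A simple way to let it vary is to write
\begin{equation}\label{model}
Y=\alpha_0\ind{Z\le W'\zeta_0}+\beta_0\ind{Z>W'\zeta_0}+\epsilon ,
\end{equation}
where $Z$ is a continuous predictor, $W\in\R^p$ is a vector of covariates, $\alpha_0\ne\beta_0$, and $\epsilon$ is independent of $(Z,W)$. A subject with covariates $w$ has the change-point $w'\zeta_0$. We want to estimate it and to attach a confidence interval (CI) to the estimate. The model is also known as change-plane regression.

For $p=1$ and $W=1$ this is the model of \citet{SS}. There the least squares estimator converges at rate $n$ to the maximizer of a compound Poisson process, whose law involves the whole distribution of $\epsilon$. Seijo and Sen gave strong evidence that the usual bootstraps cannot reproduce this law, and proved that a smoothed bootstrap does. One might expect many covariates to make matters worse. We show that they make the limit theory simpler: the limit is normal, and the nuisance distributions enter through one number.

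Much is known for fixed $p$. Bayes estimators are efficient in problems with jumps, but neither they nor the posterior are asymptotically normal; see \citet{IH}, \citet{GGS} and \citet{Yu12}. \citet{Yu15} studied adaptation to the error law. \citet{Kang} derived the limit law of the least squares change-plane estimator and a bootstrap for it. Smoothing the indicator gives normal limits at a slower rate \citep{SL,MBMR}; see \citet{OL} for a Bayesian approach with smoothing. For growing $p$, \citet{MBR} obtained the rate $p/n$ up to logarithmic factors, without a limit law or a constant.

Exact constants are available in a different regime, that of the perceptron with $n/p$ tending to a finite limit. \citet{OH} computed the Bayes error by the replica method. \citet{BKMMZ} proved such formulas for generalized linear models with independent design entries, a known response law, and a parameter drawn from a known product prior. Those theorems do not cover $n/p\to\infty$ or a nonrandom parameter.

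We treat the whole range $p\to\infty$, $p=o(n)$, at a nonrandom $\zeta_0$. Let $g_0,g_1$ be the densities of $Y$ in the two regimes, let $f_0$ be the density of $Z-W'\zeta_0$ at zero, and let $\varphi,\Phi$ be the standard normal density and distribution function. Put
\begin{equation}\label{intro}
\sigma_n=\frac{p}{nf_0\J},\qquad
\J=\iint\frac{\varphi(x)^2\,\{g_1(y)-g_0(y)\}^2}{\{1-\Phi(x)\}g_0(y)+\Phi(x)g_1(y)}\,dy\,dx .
\end{equation}
We prove that the posterior mean $\hat\zeta_n$ satisfies
\[
w'(\hat\zeta_n-\zeta_0)/\sigma_n\rightsquigarrow N(0,1)
\]
for all $w$ outside a set of vanishing design probability. For these $w$ the posterior of $w'\zeta$ is asymptotically $N(w'\hat\zeta_n,\sigma_n^2)$. The error $\sigma_n$ is locally minimax, constant included, and it can be attained without knowing $g_0$, $g_1$ or the design. The conditions are listed in Section \ref{problem}. In brief, $W$ is sub-Gaussian and its projections obey a central limit theorem, the conditional density of $Z$ is bounded and is continuous and nondegenerate at the change-point, $\log(g_0/g_1)$ has an exponential moment, and the prior varies slowly on a bounded set.

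The proof starts from a feature of the limit process in \citet{SS}. The design density appears there only as the rate of a Poisson process, so adding data is the same as rescaling the parameter. This fixes the information carried by each new observation, as in the learning curve of \citet{Amari}. We compute that information a second time, on the largest and on the smallest sphere around $\zeta_0$ whose posterior mass is not exponentially small. Because an indicator is monotone, Slepian's inequality applies, and it forces the two radii to coincide. The mass of such spheres is the potential of \citet{FP}, and the exchange of the truth with a posterior draw is the identity of \citet{Nish}. To our knowledge the comparison of the two extreme radii is new.

Section \ref{problem} describes the model and the procedure. Section \ref{poisson} proves an exponential concentration result in a Poisson version of the model, and Section \ref{normal} deduces the limit theorems. Section \ref{optimal} treats optimality and adaptation. Section \ref{general} discusses the scope of the results. The longer proofs are in the Appendix.

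\section{The problem and the estimation procedure}\label{problem}
We observe $n$ independent copies of $(Y,Z,W)\in\R\times\R\times\R^p$. Given $(Z,W)=(z,w)$, the response has law $G_{0,w}$ if $z\le w'\zeta_0$ and law $G_{1,w}$ otherwise. This extends (\ref{model}) to levels and errors that depend on the covariates. All of these objects may depend on $n$, and throughout the paper
\[
p=p_n\to\infty,\qquad p/n\to0 .
\]
Let $\PW$ be the law of $W$ and suppose that $\Sigma=\E WW'$ is nonsingular. We use the inner product $\langle v,x\rangle=v'\Sigma x$ and its norm. Thus $\|\zeta-\zeta_0\|$ is the root mean square error of the change-point over the population. For a finite set $V$ write $|x|_V=\max_{v\in V}|\langle v,x\rangle|$. Let $f(\cdot|w)$ be the conditional density of $U=Z-W'\zeta_0$, and put
\[
\omega_\delta(w)=\sup_{|u|\le\delta}|f(u|w)-f(0|w)|,\qquad
\ell(w,y)=\log\frac{dG_{0,w}}{dG_{1,w}}(y).
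\]

\subsection{The procedure and the conditions}
Given a prior density $\pi$ and an estimate $\hat\ell$ of $\ell$, define
\begin{equation}\label{post}
\Pi_n^*(d\zeta)\ \propto\ \pi(\zeta)\exp\Big\{\sum_{i=1}^n\hat\ell(W_i,Y_i)\ind{Z_i\le W_i'\zeta}\Big\}d\zeta,
\qquad \hat\zeta_n=\int\zeta\,\Pi_n^*(d\zeta).
\end{equation}
For $\hat\ell=\ell$ this is the ordinary posterior. It uses no model for the design. In the following conditions, $a\in(0,1]$ and $A<\infty$ do not depend on $n$.
\begin{enumerate}[(I)]
\item For every $w$, the laws $G_{0,w}$ and $G_{1,w}$ are equivalent, their total variation distance is at least $a$, and $\int e^{a|\ell(w,\cdot)|}\,d(G_{0,w}+G_{1,w})\le A$.
\item $\E\exp\{a(W'x)^2\}\le A$ whenever $\|x\|=1$.
\item $f\le A$; $\E[f(0|W)(W'x)^2]\ge a\|x\|^2$ for all $x$; and $\lim_{\delta\downarrow0}\limsup_n\E\,\omega_\delta(W)=0$.
\item There are sets $V_n$ of unit vectors, with $\log|V_n|=o(p)$, such that $\E e^{iW'x_n}-e^{-\|x_n\|^2/2}\to0$ whenever $\|x_n\|=O(1)$ and $|x_n|_{V_n}\to0$.
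\item The support of $\pi$ lies in the ball $B(\zeta_0,A)$ and contains $B(\zeta_0,\rho_n)$, where $n\rho_n/p\to\infty$. On the support, $|\log\pi(\zeta)-\log\pi(\zeta_0)|\le\kappa_n\|\zeta-\zeta_0\|$ with $\kappa_n=o(n)$.
\item $\hat\ell$ is independent of the sample used in (\ref{post}). With probability tending to one it satisfies the exponential bound in (I), and $\sup_w\int|\hat\ell-\ell|(w,\cdot)\,d(G_{0,w}+G_{1,w})\cip0$.
\end{enumerate}

In model (\ref{model}), condition (I) holds for normal, logistic, Laplace and Student errors. Conditions (II) and (IV) hold if $W$ is an invertible linear image of $(1,\xi_2,\dots,\xi_p)'$, where the $\xi_j$ are independent, standardized and uniformly sub-Gaussian. One takes the corresponding coordinate directions for $V_n$ and applies Lyapunov's theorem. Condition (IV) resembles the pointwise normality assumption of \citet{MS}. Given (II), condition (III) holds if $Z-W'b$ is independent of $W$ with a fixed, positive, uniformly continuous density, and $\|b-\zeta_0\|$ is bounded. A uniform prior on a set as in (V) is allowed, and so is $\hat\ell=\ell$.

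The letters $c$ and $C$ denote positive constants that do not depend on $n$. A sequence is \emph{exponentially small} if it is $O(e^{-cp})$. The conditions are invariant under linear changes of $W$, so in all proofs we take $\Sigma=I$.

\subsection{The information number}
For $q\in[0,1]$ let $G_{q,w}=(1-q)G_{0,w}+qG_{1,w}$. For $j=0,1$ let $k_j(w,q)$ be the Kullback--Leibler divergence $\mathrm{KL}(G_{j,w}\|G_{q,w})$, a convex function of $q$. Define
\begin{gather}
\J(w)=\int_\R\big[\{1-\Phi(x)\}\,k_0(w,\Phi(x))+\Phi(x)\,k_1(w,\Phi(x))\big]dx,\label{Jdef}\\
J_n=\E[f(0|W)\J(W)],\qquad \sigma_n=\frac{p}{nJ_n}.\nonumber
\end{gather}
With $H=(1-q)k_0+qk_1$, two integrations by parts give $\int H(\Phi)\,dx=-\int H''(\Phi)\varphi^2dx$. This is the expression in (\ref{intro}). So $\J$ is the Fisher information for the location of a jump that has been blurred by a standard normal variable. The blur comes from the error in the other coordinates.

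For real $x$ and $q,q'\in[0,1]$,
\begin{equation}\label{elem}
|\log(1-q+qe^x)-\log(1-q'+q'e^x)|\le\min\{|x|,\ |q-q'|e^{|x|}\}.
\end{equation}
Together with (I), convexity and Pinsker's inequality, this gives
\begin{equation}\label{kbounds}
|k_j(w,q)-k_j(w,q')|\le C|q-q'|^{a/2},\qquad c|q-j|^2\le k_j(w,q)\le C|q-j| .
\end{equation}
By (II), (III) and the Cauchy--Schwarz inequality, $\E f(0|W)\ge c$. Hence $c\le J_n\le C$.

\section{A concentration result for the Poisson model}\label{poisson}
Put $h=(\zeta-\zeta_0)/\sigma_n$, $u_i=U_i/\sigma_n$ and $s(u)=\ind{u>0}$. Let $\tilde\Pi_n$ be the law of $h$ under $\Pi_n^*$. Apart from the prior, its log-density is, up to a constant,
\[
\tilde\Lambda_n(h)=\sum_{i=1}^n\hat\ell(W_i,Y_i)\big(\ind{u_i\le W_i'h}-\ind{u_i\le0}\big).
\]
In the lemmas $\hat\ell$ is a nonrandom sequence satisfying (VI).

The points $(W_i,u_i)$ have mean measure $pJ_n^{-1}f(\sigma_nu|w)\,\PW(dw)\,du$. This suggests setting $\mu(dw)=J_n^{-1}f(0|w)\PW(dw)$, so that
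\begin{equation}\label{mu}
\frac{d\mu}{d\PW}\le C,\qquad \int(w'x)^2d\mu\ge c\|x\|^2,\qquad \int\J\,d\mu=1 .
\end{equation}
Consider a Poisson process of points $(w,u,y,\tau)$ with intensity $p\,\mu(dw)\,du\,G_{s(u),w}(dy)\,d\tau$, where $\tau>0$ is an arrival time. Let $\eta_t$ consist of the points with $\tau\le t$, and define
\[
\Lambda_t(h)=\sum_{\eta_t}\ell(w,y)\big(\ind{u\le w'h}-\ind{u\le0}\big),\qquad
L_t(B)=\int_Be^{\Lambda_t(h)}dh .
\]
Here $dh$ gives the unit ball mass one. The posterior under the flat prior is $\Pi_t=L_t/L_t(\R^p)$, and $Q_t=\E\Pi_t$ is the unconditional law of a draw from it. We write $Q=Q_1$. For $p=1$ and $W=1$, $\Lambda_1$ would be a two-sided compound Poisson process of the kind found in \citet{SS}.

\subsection{The rate of convergence and two symmetries}
The first lemma, proved in Section \ref{pfrate}, shows that $\sigma_n$ is of the right order.

\begin{lemma}\label{rate}
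Assume (I)--(III), (V) and (VI). Then $0<L_t(\R^p)<\infty$ almost surely. There are constants $0<r_0<R_0$ such that, for large $n$ and with probability at least $1-Ce^{-p}$, both $\Pi=\Pi_1$ and $\Pi=\tilde\Pi_n$ satisfy
\[
\Pi(\|h\|\le r_0)+\int_{\|h\|>R_0}(1+\|h\|^2)\,\Pi(dh)\le e^{-p}.
\]
\end{lemma}

For the rest of this section we assume (I)--(IV). Let $T_h$ send $(w,u,y,\tau)$ to $(w,u-w'h,y,\tau)$.

\begin{lemma}\label{sym}
\begin{enumerate}[(i)]
\item $L_t(\R^p)$ has the law of $t^{-p}L_1(\R^p)$, and $Q_t$ is the law of $h/t$ for $h\sim Q$.
\item If $h^1,h^2$ are conditionally independent draws from $\Pi_t$, then $T_{h^1}\eta_t$ has the law of $\eta_t$, and $h^2-h^1\sim Q_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $u\mapsto tu$ shows that $\Lambda_t(\cdot)$ has the law of $\Lambda_1(t\,\cdot)$. This gives (i).

For (ii), drop $t$, display the dependence on $\eta$, and write $L(\eta)$ for the total mass. We have $\Lambda(T_h\eta;x)=\Lambda(\eta;h+x)-\Lambda(\eta;h)$. So $L(T_h\eta)=e^{-\Lambda(\eta;h)}L(\eta)$, and $T_h$ shifts the posterior by $-h$. Moreover $e^{\Lambda(\eta;h)}$ is the density of the law of $T_{-h}\eta$ with respect to that of $\eta$. Therefore, for $\psi\ge0$,
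\[
\E\,\frac{e^{\Lambda(\eta;h)}\psi(T_h\eta)}{L(\eta)}=\E\,\frac{\psi(\eta)}{L(T_{-h}\eta)}=\E\,\frac{e^{\Lambda(\eta;-h)}\psi(\eta)}{L(\eta)} .
\]
Integration over $h$ gives $\E\psi(T_{h^1}\eta)=\E\psi(\eta)$. Finally, $h^2-h^1$ is a draw from the posterior of $T_{h^1}\eta$.
\end{proof}

One consequence, proved in Section \ref{pfdir}, is that a posterior draw is almost orthogonal to any given direction.

\begin{lemma}\label{dir}
If $\delta>0$ and $V_n$ are any nonrandom sets of unit vectors with $\log|V_n|=o(p)$, then $Q(|h|_{V_n}>\delta)$ is exponentially small.
\end{lemma}

\subsection{The exact radius}
For a probability measure $\nu$ on $\R^p$ define
\[
\K(\nu)=\iint k_{s(u)}\big(w,\ \nu\{h:w'h<u\}\big)\,\mu(dw)\,du .
\]
This is the excess logarithmic loss incurred by predicting new responses from $\nu$. By (\ref{kbounds}), $0\le\K(\nu)\le CR$ if $\nu$ is supported in $B(0,R)$. The next two lemmas are proved in Sections \ref{pfconc} and \ref{pfcomp}.

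\begin{lemma}\label{conc}
Fix $R,\varepsilon>0$. There is $c>0$ such that, for all $t,t'\in[1/2,2]$ and all Borel sets $B\subset B(0,R)$ of positive volume,
\begin{enumerate}[(i)]
\item $\Prob(|\log L_t(B)-\E\log L_t(B)|>\varepsilon p)\le2e^{-cp}$;
\item $\E\log L_t(B)-\E\log L_{t'}(B)=-p\int_{t'}^t\E\,\K(\Pi_\tau(\cdot|B))\,d\tau$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{comp}
The sets in (IV) can be enlarged, keeping $\log|V_n|=o(p)$, so that the following holds. Let $r>0$, $\delta_n\to0$ and
\begin{equation}\label{shell}
B_n=\{h:\ |\,\|h\|-r|\le\delta_n,\ |h|_{V_n}\le\delta_n\}.
\end{equation}
Let $h^1,h^2$ be conditionally independent draws from a random probability measure $\nu_n$ on $B_n$.
\begin{enumerate}[(i)]
\item If $\Prob(\|h^1-h^2\|>r+\delta)\to0$ for all $\delta>0$, then $\liminf_n\E\K(\nu_n)\ge r/\sqrt2$.
\item If $\Prob(\|h^1-h^2\|<r-\delta)\to0$ for all $\delta>0$, then $\limsup_n\E\K(\nu_n)\le r/\sqrt2$.
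\end{enumerate}
\end{lemma}

We can now prove the result on which the rest of the paper depends.

\begin{prop}\label{radius}
Under (I)--(IV), $Q(|\,\|h\|-\sqrt2|\ge\delta)$ is exponentially small for every $\delta>0$.
\end{prop}
\begin{proof}
It suffices to prove this along a further subsequence of any subsequence. So we may assume that $p^{-1}\log Q(\|h\|\in I)$ converges in $[-\infty,0]$ for every open interval $I$ with rational endpoints. Let $\mathcal R$ be the set of $r\ge0$ such that the limit is zero for all such $I$ containing $r$.

The set $\mathcal R$ is closed, and it lies in $[r_0,R_0]$ by Lemma \ref{rate}. By that lemma and compactness, $Q(\|h\|\in F)$ is exponentially small for every closed $F$ disjoint from $\mathcal R$. In particular $\mathcal R$ is not empty. Let $r_-$ and $r_+$ be its smallest and largest elements. It is enough to show that $r_+\le\sqrt2\le r_-$.

Let $r$ be $r_+$ or $r_-$. By Lemma \ref{dir} we can let $\delta_n\to0$ so slowly that the set (\ref{shell}) has $\log Q(B_n)=o(p)$. For $t\in[1/2,2]$ put $\nu_{n,t}=\Pi_t(\cdot|B_n)$ and
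\[
\gamma_n(t)=p^{-1}\E\log L_t(B_n)-p^{-1}\E\log L_1(B(0,R_0))+\log t .
\]
Lemmas \ref{rate}, \ref{sym}(i) and \ref{conc}(i) show that, for each $\varepsilon>0$,
\begin{equation}\label{gconc}
\sup_{1/2\le t\le 2}\Prob\big(|p^{-1}\log\Pi_t(B_n)-\gamma_n(t)|>\varepsilon\big)\quad\text{is exponentially small.}
\end{equation}
Since $\Pi_t(B_n)\le1$, we get $\limsup_n\gamma_n(t)\le0$ for every $t$. Also $\gamma_n(1)\to0$, for otherwise (\ref{gconc}) would make $Q(B_n)$ exponentially small along a subsequence. By Lemma \ref{conc}(ii),
\begin{equation}\label{gder}
\gamma_n(t)-\gamma_n(1)=\int_1^t\big\{\tau^{-1}-\E\K(\nu_{n,\tau})\big\}d\tau ,
\end{equation}
and the integrand is bounded. Apply (\ref{gder}) with $t=1-\varepsilon_n$ and with $t=1+\varepsilon_n$, where $\varepsilon_n\to0$ slowly. We obtain times $t_n^-\to1$ and $t_n^+\to1$ such that
\begin{equation}\label{two}
\limsup_n\E\K(\nu_{n,t_n^-})\le1\le\liminf_n\E\K(\nu_{n,t_n^+}).
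\end{equation}

Let $t_n$ be either sequence. Then $\gamma_n(t_n)\to0$ by (\ref{gder}), so $\log\Pi_{t_n}(B_n)=o_{\Prob}(p)$. Fix $\delta>0$, and let $D$ be the set of pairs with $\|h^1-h^2\|\notin[r_--\delta,r_++\delta]$. By Lemma \ref{sym},
\[
\E\,\Pi_{t_n}^{\otimes2}(D)=Q\big(\|h\|/t_n\notin[r_--\delta,r_++\delta]\big),
\]
which is exponentially small. Markov's inequality now gives
\[
\nu_{n,t_n}^{\otimes2}(D)\le\Pi_{t_n}^{\otimes2}(D)\big/\Pi_{t_n}(B_n)^2\cip0 .
\]
For $r=r_+$, Lemma \ref{comp}(i) and the first inequality in (\ref{two}) give $r_+/\sqrt2\le1$. For $r=r_-$, Lemma \ref{comp}(ii) and the second inequality give $1\le r_-/\sqrt2$.
\end{proof}

\section{Asymptotic normality}\label{normal}
Our conditions need not make the sample close to the Poisson model in total variation. But the bound in Proposition \ref{radius} is exponential, so it survives any change of size $o(p)$ in the log-likelihood. The following approximation, proved in Section \ref{pfcouple}, is therefore enough.

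\begin{lemma}\label{couple}
Under (I)--(III) and (VI), the sample and $\eta_1$ can be coupled so that $\sup_{\|h\|\le R}|\tilde\Lambda_n(h)-\Lambda_1(h)|=o_{\Prob}(p)$ for every $R$.
\end{lemma}

\begin{thm}\label{main}
Let $p\to\infty$ and $p/n\to0$, and assume (I)--(VI). Then
\begin{enumerate}[(i)]
\item $\|\hat\zeta_n-\zeta_0\|/\sigma_n\cip1$.
\end{enumerate}
Moreover, there are nonrandom sets $\mathcal W_n$ with $\PW(\mathcal W_n)\to1$ such that, for every sequence $w_n\in\mathcal W_n$:
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item $w_n'(\hat\zeta_n-\zeta_0)/\sigma_n\rightsquigarrow N(0,1)$;
\item $\sup_x\big|\Pi_n^*\{w_n'(\zeta-\hat\zeta_n)\le x\sigma_n\}-\Phi(x)\big|\cip0$;
\item for $\gamma\in(0,1)$, the interval between the $\gamma/2$ and $1-\gamma/2$ quantiles of $w_n'\zeta$ under $\Pi_n^*$ contains $w_n'\zeta_0$ with probability tending to $1-\gamma$. Its length is $\{2\Phi^{-1}(1-\gamma/2)+o_{\Prob}(1)\}\sigma_n$.
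\end{enumerate}
\end{thm}
\begin{proof}
Suppose first that $\hat\ell$ is nonrandom. By (V) and Lemmas \ref{rate} and \ref{couple}, the density of $\tilde\Pi_n$ with respect to $\Pi_1$ is at most $e^{o_{\Prob}(p)}$ on $B(0,R_0)$, and the complement of that ball is negligible. Let $h^1,h^2$ be conditionally independent draws from $\tilde\Pi_n$. Proposition \ref{radius}, Lemmas \ref{sym}(ii) and \ref{dir}, and Markov's inequality give
\begin{equation}\label{geom}
\|h^1\|^2\cip2,\qquad\|h^1-h^2\|^2\cip2,\qquad|h^1|_{V_n}\cip0 ,
\end{equation}
for any $V_n$ as in Lemma \ref{dir}. By conditioning on $\hat\ell$, this extends to random $\hat\ell$. So does the bound of Lemma \ref{rate}, with probability tending to one.

It follows that $\iint|\langle h^1,h^2\rangle-1|\,d\tilde\Pi_n^{\otimes2}\cip0$. Hence the mean $\bar h=(\hat\zeta_n-\zeta_0)/\sigma_n$ satisfies $\|\bar h\|^2\cip1$, which is (i). We also get $\langle h^1,\bar h\rangle\cip1$ and $|\bar h|_{V_n}\cip0$.

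Next we use the projection argument of \citet{DF}. Let $x,\tilde x$ be conditionally i.i.d.\ given a $\sigma$-field $\mathcal F$, with
\begin{equation}\label{df}
\|x\|\cip1,\qquad\langle x,\tilde x\rangle\cip0,\qquad|x|_{V_n}\cip0 .
\end{equation}
Let $W$ be a new covariate vector, independent of everything else. By (IV), for each real $\theta$,
\[
\E\big|\E(e^{i\theta W'x}\mid W,\mathcal F)-e^{-\theta^2/2}\big|^2
=\E e^{i\theta W'(x-\tilde x)}-2e^{-\theta^2/2}\,\E\cos(\theta W'x)+e^{-\theta^2}\to0 .
\]
So the Kolmogorov distance between $\Phi$ and the conditional law of $W'x$ given $(W,\mathcal F)$ tends to zero in mean.

We apply this twice. First let $\mathcal F$ be generated by the data and $\hat\ell$, and take $x=h^1-\bar h$ and $\tilde x=h^2-\bar h$. Then (\ref{df}) follows from the limits above. Second, let $\mathcal F$ be trivial and let $x,\tilde x$ be independent copies of $\bar h$. We have $\langle v_n,\bar h\rangle\cip0$ for every nonrandom sequence of unit vectors, so conditioning on $\tilde x$ gives (\ref{df}).

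Let $\Delta_n(w)$ be the sum of the Kolmogorov distance in (ii) and the expected distance in (iii), both at $w$. We have shown that $\E\Delta_n(W)\to0$. Take $\mathcal W_n=\{w:\Delta_n(w)\le(\E\Delta_n(W))^{1/2}\}$. This proves (ii) and (iii), and these imply (iv).
\end{proof}

For normal covariates we also obtain intervals for prescribed contrasts. The proof, in Section \ref{pfcoef}, uses rotations as \citet{ZSC} do for logistic regression.

\begin{cor}\label{coef}
In Theorem \ref{main}, suppose also that the prior is uniform, that $G_{0,w}$, $G_{1,w}$ and $\hat\ell$ are free of $w$, that $W$ consists of an intercept followed by a normal vector, and that $Z-W'b$ is independent of $W$ for some $b$. Let $S$ be the span of $(1,0,\dots,0)'$ and $b-\zeta_0$. If $v_n$ are unit vectors whose projections on $S$ have norm $O(p^{-1/2})$, then (ii)--(iv) hold with the functional $\sqrt p\,\langle v_n,\cdot\rangle$ in place of $w_n'(\cdot)$.
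\end{cor}

In particular, if the unit vector proportional to the $j$th column of $\Sigma^{-1}$ meets this condition, the $j$th estimated coefficient is asymptotically normal with standard error $\{p(\Sigma^{-1})_{jj}\}^{1/2}/(nJ_n)$.

\section{Optimal and adaptive procedures}\label{optimal}
\subsection{The efficiency bound}
Let $\Prob_\zeta$ denote the law of the sample when $\zeta_0$ is replaced by $\zeta$, with the design and the response laws unchanged. The procedures in the next theorem may use full knowledge of those laws. The proof is in Section \ref{pflower}.

\begin{thm}\label{lower}
Let $p\to\infty$ and $p/n\to0$, and assume (I)--(IV). Let $\mathcal N_n=B(\zeta_0,\rho_n)$, where $\rho_n\to0$ and $n\rho_n/p\to\infty$.
\begin{enumerate}[(i)]
\item For all estimators $\tilde\zeta_n$ and all $\varepsilon\in(0,1)$,
\[
\sup_{\zeta\in\mathcal N_n}\Prob_\zeta\big(\|\tilde\zeta_n-\zeta\|>(1-\varepsilon)\sigma_n\big)\to1 .
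\]
\item Let $I_n(w)$ be intervals computed from the sample, and let $W$ be a new covariate vector. If $\liminf_n\inf_{\zeta\in\mathcal N_n}\Prob_\zeta(W'\zeta\in I_n(W))\ge1-\gamma$, then
\[
\liminf_n\ \sup_{\zeta\in\mathcal N_n}\E_\zeta|I_n(W)|/\sigma_n\ge2\Phi^{-1}(1-\gamma/2).
\]
\end{enumerate}
\end{thm}

The proof also shows that Theorem \ref{main} holds along every sequence of parameters in $\mathcal N_n$, with the same $\sigma_n$, provided that (V) does. So the error of $\hat\zeta_n$ and the length of the credible interval converge in probability to these bounds.

\subsection{Unknown response laws}
Condition (VI) asks for no rate of convergence, and this makes adaptation possible without any smoothness. The estimator below is a histogram; it is constructed in Section \ref{pfadapt}.

\begin{prop}\label{adapt}
Assume (I)--(III), and suppose that the response laws $G_0,G_1$ depend on neither $w$ nor $n$. There is an estimator $\hat\ell$, computed from $\lceil\sqrt{np}\,\rceil$ held-out observations and from $n$ and $p$ alone, that satisfies (VI) for a suitable $A$.
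\end{prop}

Only $o(n)$ observations are held out, so Theorem \ref{main} applies with the same $\sigma_n$. In model (\ref{model}), under our conditions, ignorance of $\alpha_0$, $\beta_0$, the error law and the design costs nothing to first order.

\section{Other change-point regression models}\label{general}
Some condition like (IV) is needed. If $W$ is the indicator vector of one of $p$ groups, the problem splits into $p$ one-dimensional problems, each with a compound Poisson limit. Normality appears because each change-point combines many imprecisely known coefficients.

Several questions remain open. Condition (I) excludes errors with bounded support in model (\ref{model}). If we formally insert mutually singular response laws and a standard normal design in (\ref{intro}), we get $\J\approx1.806$ and a misclassification probability of about $0.442\,p/n$. This agrees with the expansion of \citet{OH} for large $n/p$, but our proof does not cover that case. We have not treated response laws that vary with $z$ within a regime, nor the cost of computing (\ref{post}). Finally, Lemma \ref{sym}(ii) is a property of the likelihood. It has no evident counterpart for least squares, and we make no claim about the limit law of that estimator.

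\appendix
\section{Appendix}
\subsection{Two auxiliary lemmas}
The sample $\{(W_i,u_i,Y_i)\}$ and the processes $\eta_t$, $t\le2$, have mean measures $M$ bounded by $Cp\,\PW(dw)\,du\,G_{s(u),w}(dy)$. For each of them,
\begin{equation}\label{laplace}
\log\E\exp\Big(\sum\psi\Big)\le\int(e^\psi-1)\,dM ,
\end{equation}
where the sum runs over the points. Below, $\xi$ stands for $\ell$ or $\hat\ell$.

\begin{lemma}\label{osc}
For any of these processes, any $h_0\in\R^p$ and any $R\ge1$, put
\[
S_K=\sup_{\|x\|\le R}\sum|\xi(w,y)|\,\ind{K\le|u-w'h_0|\le|w'x|}.
\]
If $K=0$ or $K\ge1$, then $\Prob\big(S_K>CR^2\{p(1+K)^{-1/2}+z\}\big)\le3e^{-z}$ for all $z\ge0$. The constant $C$ does not depend on $h_0$, $R$, $K$ or $z$.
\end{lemma}
\begin{proof}
Let $K\ge1$ and $\bar u=|u-w'h_0|$. Separating the cases $\xi^2\le\bar u$ and $\xi^2>\bar u$, we bound each summand by
\[
\bar u^{-3/2}(w'x)^2\ind{\bar u\ge K}+|\xi|\,\ind{K\le\bar u\le\xi^2}.
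\]
The first terms add up to a quadratic form $F(x)$. For a unit vector $x$, (\ref{laplace}), (II) and convexity give
\[
\log\E e^{aK^{3/2}F(x)}\le Cp\int_K^\infty(K/\bar u)^{3/2}d\bar u\le CpK .
\]
The maximum of $F$ on the unit sphere is at most twice its maximum on a $1/4$-net of at most $9^p$ points. So it is at most $C(pK+z)K^{-3/2}$ with probability at least $1-e^{-z}$.

The second terms add up to a variable $F'$ that does not involve $x$. By (\ref{laplace}),
\[
\log\E e^{aF'/2}\le Cp\sup_w\int\xi^2e^{a|\xi|/2}\ind{\xi^2\ge K}\,d(G_{0,w}+G_{1,w})\le CpK^{-1/2}.
\]
This proves the claim for $K\ge1$. For $K=0$ add $F''=\sum|\xi|\ind{\bar u<1}$ to $S_1$, and note that $\log\E e^{aF''}\le Cp$.
\end{proof}

Note that $S_0$ bounds the change in the log-likelihood between $h_0$ and any point of $B(h_0,R)$. The second lemma says that (IV) survives a bounded reweighting.

\begin{lemma}\label{tilt}
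Let $\varrho_{n,1},\varrho_{n,2},\dots$ be functions of $w$ bounded in absolute value by a constant $C_0\ge1$. The sets in (IV) can be enlarged, keeping $\log|V_n|=o(p)$, so that for every $l$
\[
\E[\varrho_{n,l}(W)e^{iW'x_n}]-e^{-\|x_n\|^2/2}\,\E\varrho_{n,l}(W)\to0
\]
whenever $\|x_n\|=O(1)$ and $|x_n|_{V_n}\to0$.
\end{lemma}
\begin{proof}
Fix integers $l\le m$ and let $\kappa=(8C_0^2m^2)^{-1}$. By (IV) there is $\delta>0$ such that, for large $n$, $|\E e^{iW'x}-e^{-\|x\|^2/2}|\le\kappa$ whenever $\|x\|\le2m$ and $|x|_{V_n}\le2\delta$. Put $e_x=e^{iW'x}-\E e^{iW'x}$. Call $x$ bad if $\|x\|\le m$, $|x|_{V_n}\le\delta$ and $|\E\varrho_{n,l}e_x|>1/m$.

If $x$ and $y$ are bad and $|x'y|\le\kappa$, then $|\E e_x\bar e_y|\le4\kappa$. Take a list of $N$ bad vectors, repetitions allowed, whose pairwise inner products are at most $\kappa$ in absolute value. Multiply the $e_x$ by suitable phases and add them. The Cauchy--Schwarz inequality gives $N^2/m^2\le C_0^2(N+4\kappa N^2)$, so $N\le2C_0^2m^2$.

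Choose a longest such list and normalize its members. Suppose that $\|x\|\le m$, that $|x|_{V_n}\le\delta$, and that the inner products of $x$ with these unit vectors are at most $\kappa/m$ in absolute value. Then $x$ is not bad, so the difference in the statement is at most $1/m+C_0\kappa\le2/m$. Now adjoin these unit vectors to $V_n$ for all $l\le m\le m_n$, where $m_n\to\infty$ slowly.
\end{proof}

\subsection{Proofs}
\subsubsection{Proof of Lemma \ref{rate}}\label{pfrate}
Let $\Lambda$ be $\Lambda_1$ or $\tilde\Lambda_n$. In the second case we consider only $\|h\|\le A/\sigma_n$. Conditions (V) and (VI) are needed only in that case.

We first show that the mean number of points with $u$ between $0$ and $w'h$ is at least $cp\|h\|$. By (II) and (III) there is $K$ such that, for all unit vectors $e$,
\[
\E\big[f(0|W)|W'e|\,\ind{|W'e|\le K}\big]\ge a/(2K).
\]
This settles the Poisson case. For the sample, the probability that $U$ lies between $0$ and $\rho W'e$ is at least $\rho\{a/(2K)-K\E\omega_{K\rho}(W)\}$. By (III) this is at least $c\rho$ for $\rho\le\rho_0$ and large $n$, where $\rho_0>0$ is a constant. The probability is nondecreasing in $\rho$, so the bound extends to $\rho\le A$ with a smaller $c$. Take $\rho=\sigma_n\|h\|$.

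Given its position, each such point adds to $\Lambda(h)$ a term with mean at most $-c$ and a bounded exponential moment, by (\ref{kbounds}), (I) and (VI). So (\ref{laplace}) gives $\E e^{\theta\Lambda(h)}\le e^{-2c_1p\|h\|}$ for some constants $\theta\in(0,1)$ and $c_1>0$. Hence
\[
\Prob(\Lambda(h)>-c_1p\|h\|)\le e^{-c_1p\|h\|}.
\]
Cover the part of the shell $j\le\|h\|\le j+1$ under consideration by at most $(2j+3)^p$ unit balls centered in it. On each ball apply Lemma \ref{osc} with $K=0$, $R=1$ and $z=c_2pj$, where $c_2$ is small. For $j$ larger than a constant, a union bound shows that $\Lambda\le-c_1pj/2$ on the shell, except with probability $e^{-cpj}$. As $\Lambda_1$ is locally bounded, the Borel--Cantelli lemma gives $0<L_1(\R^p)<\infty$. Rescaling $u$ gives the same for all $t$.

Now sum over $j$, and apply Lemma \ref{osc} once more at $h_0=0$. With probability at least $1-Ce^{-p}$, we have $|\Lambda|\le Cp$ on $B(0,1)$ and $\Lambda(h)\le-cp\|h\|$ outside a fixed ball. By (V), the prior changes the log-density by $o(p)\|h\|$. So, for small $r_0$ and large $R_0$, the quantity to be bounded is at most
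\[
e^{Cp}\Big\{r_0^p+\int_{R_0}^\infty(1+r^2)\,pr^{p-1}e^{-cpr}\,dr\Big\}\le e^{-p}. \tag*{$\square$}
\]

\subsubsection{Proof of Lemma \ref{dir}}\label{pfdir}
It suffices to bound $Q(|v'h|>\delta)$ by $Ce^{-cp}$, uniformly over unit vectors $v$. We construct an accurate equivariant estimator of this functional.

By (I), a suitable affine function $\chi(w,y)$ of $\ind{\ell(w,y)>0}$ satisfies $|\chi|\le1/a$ and has mean $1/2$ under $G_{0,w}$ and $-1/2$ under $G_{1,w}$. Let $v^*=(\int ww'd\mu)^{-1}v$, so that $\|v^*\|\le C$ by (\ref{mu}). Draw $\tilde h$ from $\Pi_{1/2}$ and put
\[
D=v'\tilde h+\frac2p\sum_{\eta_1\setminus\eta_{1/2}}(w'v^*)\,\chi(w,y)\,\ind{|u-w'\tilde h|\le K}.
\]
The points in this sum are independent of $\tilde h$. If $[x]_K$ denotes truncation at $\pm K$, then
\[
\E(D\mid\tilde h)=\int(w'v^*)\big(w'\tilde h-[w'\tilde h]_K\big)\,d\mu .
\]
By Lemmas \ref{rate} and \ref{sym}(i), $\|\tilde h\|\le2R_0$ except with exponentially small probability. On that event the conditional mean is at most $CR_0^2/K$ in absolute value. Fix $K$ so that this is at most $\delta/4$. For $|\theta|\le1$, the centered Poisson sum has conditional log-Laplace transform at most $CKp\theta^2$. Therefore $\Prob(|D|>\delta/2)\le Ce^{-cp}$.

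Replacing $\eta_1$ by $T_h\eta_1$ shifts $\tilde h$ by $-h$ and leaves $u-w'\tilde h$ unchanged. So it shifts the conditional law of $D$ by $-v'h$. Now draw $h$ from $\Pi_1$, independently of $\tilde h$ given $\eta_1$. By Lemma \ref{sym}(ii), $D-v'h$ has the law of $D$. Hence $Q(|v'h|>\delta)\le2\Prob(|D|>\delta/2)$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{conc}}\label{pfconc}
Let $F=\log L_t(B)$. It depends only on the points with $|u|\le R\|w\|$, and these have finite total intensity. Adding a point $(w,u,y)$ changes $F$ by
\[
\Delta=\log\big(1-q+qe^{\pm\ell(w,y)}\big).
\]
Here the sign is that of $u$, and $q=q(w,u)$ is the $\Pi_t(\cdot|B)$-probability that $\ind{u\le w'h}\ne\ind{u\le0}$. By (II), $\int q\,d\mu\le Ce^{-au^2/R^2}$. By (\ref{elem}), $|\Delta|\le\min\{|\ell|,qe^{|\ell|}\}$, and so
\[
(|\Delta|+\Delta^2)e^{a|\Delta|/4}\le Cq^{a/4}e^{a|\ell|}.
\]
Let $M$ be the intensity of $\eta_t$. By (I) and Jensen's inequality, for every configuration,
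\begin{equation}\label{addone}
\int(|\Delta|+\Delta^2)e^{a|\Delta|/4}\,dM\le CRp .
\end{equation}

The modified logarithmic Sobolev inequality of \citet{Wu} states that a Poisson functional $F$ with $e^{\theta F}$ integrable satisfies
\[
\E[\theta Fe^{\theta F}]-\E e^{\theta F}\log\E e^{\theta F}\le\E\Big[e^{\theta F}\int\big(\theta\Delta e^{\theta\Delta}-e^{\theta\Delta}+1\big)dM\Big].
\]
By Lemma \ref{osc} there is $\theta_0\in(0,a/4]$, depending on $R$ but not on $n$, such that $\E e^{2\theta_0|F|}<\infty$. For $|\theta|\le\theta_0$, (\ref{addone}) bounds the right side by $CRp\,\theta^2\E e^{\theta F}$. Thus the derivative of $\theta^{-1}\log\E e^{\theta F}$ is at most $CRp$. Integrating from zero gives $\log\E e^{\theta(F-\E F)}\le CRp\,\theta^2$, and (i) follows.

Averaging $\Delta$ over $y\sim G_{s(u),w}$ gives $-k_{s(u)}(w,\Pi_t(w'h<u\mid B))$. So (ii) is the compensation formula for the jump process $t\mapsto\log L_t(B)$. The integrability it needs is supplied by (\ref{addone}). \hfill$\square$

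\subsubsection{Proof of Lemma \ref{comp}}\label{pfcomp}
Enlarge $V_n$ by applying Lemma \ref{tilt} to the functions $k_j(\cdot,q)\,d\mu/d\PW$, for $j=0,1$ and rational $q$. Fix $u$, put $\bar k(q)=\int k_{s(u)}(w,q)\,d\mu$, and let $N,N_1,N_2,\dots$ be independent standard normal variables. Define
\[
a_n(u)=\E\int k_{s(u)}\big(w,\nu_n\{w'h<u\}\big)\,d\mu,\qquad b_n(u)=\E\,\bar k\big(\Phi(\sqrt2u/r-N)\big).
\]
Then $\int a_n\,du=\E\K(\nu_n)$. In $\int b_n\,du$ substitute $x=\sqrt2u/r-N$. For fixed $x$ the event $u>0$ has probability $\Phi(x)$, so (\ref{Jdef}) and (\ref{mu}) give $\int b_n\,du=r/\sqrt2$. By (\ref{kbounds}) and (II), both $a_n$ and $b_n$ are bounded by $Ce^{-cu^2}$. By Fatou's lemma, (i) follows once we show that $\liminf_n\{a_n(u)-b_n(u)\}\ge0$.

Fix $m$, and for $x\in\R^m$ let $\hat q(x)=m^{-1}\#\{l:x_l<u\}$. Draw $h^1,\dots,h^m$ from $\nu_n$. By the H\"older bound in (\ref{kbounds}), $a_n(u)$ is within $Cm^{-a/4}$ of the expectation of
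\begin{equation}\label{finite}
\int k_{s(u)}\big(w,\hat q(w'h^1,\dots,w'h^m)\big)\,d\mu .
\end{equation}
Under the hypothesis of (i) there is $\delta_n'\to0$ such that, with probability tending to one, all distances $\|h^l-h^{l'}\|$ are at most $r+\delta_n'$.

Consider nonrandom $m$-tuples in $B_n$ with this property, along a subsequence on which their Gram matrices converge to $\Gamma$. The diagonal entries of $\Gamma$ equal $r^2$, and the other entries are at least $r^2/2$. Let $X\sim N(0,\Gamma)$. Split (\ref{finite}) according to the $m+1$ values of $\hat q$. Apply Lemma \ref{tilt} to linear combinations of the $h^l$, and then L\'evy's continuity theorem. Since no coordinate of $X$ has an atom, (\ref{finite}) equals $\E\bar k(\hat q(X))+o(1)$.

The function $\bar k$ is convex, and $\hat q$ is a sum of nonincreasing functions of single coordinates. So $\psi=\bar k\circ\hat q$ has nonnegative mixed second differences. For such a function, $\E\psi(X)$ does not decrease when the covariances increase and the variances stay fixed. This is the comparison of \citet{Slepian}. To check it here, convolve $\psi$ with a Gaussian kernel, which makes the mixed derivatives nonnegative. Then interpolate linearly between the two covariance matrices, and let the kernel shrink, using that $\psi$ is bounded and almost surely continuous under both laws.

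We conclude that $\E\psi(X)\ge\E\psi(X^0)$, where $X^0_l=r(N+N_l)/\sqrt2$. Conditioning on $N$ shows that $\E\psi(X^0)$ is within $Cm^{-a/4}$ of $b_n(u)$. The tuples and the subsequence were arbitrary, so $\liminf_n\{a_n(u)-b_n(u)\}\ge-Cm^{-a/4}$. Let $m\to\infty$.

In case (ii) the off-diagonal entries of $\Gamma$ are at most $r^2/2$, and the same argument gives the reverse inequality. \hfill$\square$

\subsubsection{Proof of Lemma \ref{couple}}\label{pfcouple}
Extend the sample to an i.i.d.\ sequence, and let $N_n$ be an independent Poisson variable with mean $n$. The first $N_n$ points form a Poisson process whose intensity is that of $\eta_1$ with $f(\sigma_nu|w)$ in place of $f(0|w)$. Couple these two processes through a common part whose intensity is the minimum of the two.

Fix $K\ge1$. In the strip $|u|\le K$, consider the points that belong to exactly one of the original sample and $\eta_1$. The expected sum of $|\ell|$ over them is at most
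\[
CK\sigma_n\E|N_n-n|+CKp\,\E\omega_{K\sigma_n}(W)=o(p).
\]
By (VI), the expected sum of $|\hat\ell-\ell|$ over the sample points in the strip is also $o(p)$.

For the points outside the strip, apply Lemma \ref{osc} with $h_0=0$, $R\ge1$ and $z=\sqrt p$. With probability tending to one, they contribute at most $CR^2(pK^{-1/2}+\sqrt p)$ to either log-likelihood, uniformly on $B(0,R)$. Let $n\to\infty$ and then $K\to\infty$. \hfill$\square$

\subsubsection{Proof of Corollary \ref{coef}}\label{pfcoef}
We may assume that $W=(1,N_2,\dots,N_p)'$ with independent standard normal $N_j$. Let $\Pi^\circ$ be $\tilde\Pi_n$ conditioned on $B(0,R_0)$. By Lemma \ref{rate}, the two measures differ by $O_{\Prob}(e^{-p})$ in total variation and in mean, so we may work with $\Pi^\circ$. By (\ref{geom}) and the corresponding limit for $\bar h$, the component of $\sqrt p\,v_n$ in $S$ contributes $o_{\Prob}(1)$. So we may take $v_n\perp S$.

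If an orthogonal matrix $O$ fixes $S$ pointwise, then $(OW,U,Y)$ has the law of $(W,U,Y)$. As the prior is uniform, the law of the random measure $\Pi^\circ$ is invariant under $O$. We may therefore replace $v_n$ by $X/\|X\|$, where $X$ is an independent standard normal vector in $S^\perp$. Now $\|X\|/\sqrt p\cip1$, and $X$ has the property in (IV) with $V_n$ an orthonormal basis of $S$. The projection argument in the proof of Theorem \ref{main}, with $X$ in place of $W$, gives the result. \hfill$\square$

\subsubsection{Proof of Theorem \ref{lower}}\label{pflower}
Let $\zeta_n\in\mathcal N_n$ and $x_n=\zeta_n-\zeta_0$. The conditional density of $Z-W'\zeta_n$ is $f(u+w'x_n|w)$, and
\[
\E\sup_{|u|\le\delta}|f(u+W'x_n|W)-f(0|W)|\le\E\omega_{2\delta}(W)+A\rho_n^2/\delta^2 .
\]
With (II) and the Cauchy--Schwarz inequality, this shows that (III) holds at $\zeta_n$ with $a/2$ in place of $a$. It also shows that $J_n$ changes by $o(1)$.

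Take $\hat\ell=\ell$, and let the prior be $N(\zeta_0,\rho_n^2I/(9p))$ conditioned on $\mathcal N_n$. Its log-density has Lipschitz constant $9p/\rho_n=o(n)$. So (V) holds along every sequence in $B(\zeta_0,\rho_n/2)$, and this ball has prior mass tending to one. The conclusions of the proof of Theorem \ref{main} thus hold uniformly on that ball. They therefore hold when $\zeta$ is drawn from the prior, and then $\Pi_n^*$ is the conditional law of $\zeta$ given the data.

For (i), let $\beta_n=\tilde\Pi_n^{\otimes2}(\|h^1-h^2\|^2<2(1-\varepsilon))$, so that $\beta_n\cip0$ by (\ref{geom}). Suppose that a closed ball of radius $1-\varepsilon$ has $\tilde\Pi_n$-mass $q>0$. Two independent draws conditioned on that ball have mean squared distance at most $2(1-\varepsilon)^2$. It is also at least $2(1-\varepsilon)(1-\beta_n/q^2)$. So $q^2\le\beta_n/\varepsilon$. Hence the prior average of $\Prob_\zeta(\|\tilde\zeta_n-\zeta\|\le(1-\varepsilon)\sigma_n)$ tends to zero.

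For (ii), put $l_n=|I_n(W)|/\sigma_n$. The posterior probability of $W'\zeta\in I_n(W)$ is at most $2\Phi(l_n/2)-1+o_{\Prob}(1)$. Since $\Phi$ is concave on $[0,\infty)$, averaging gives $1-\gamma\le2\Phi(\E l_n/2)-1+o(1)$, where the expectation includes the prior. \hfill$\square$

\subsubsection{Proof of Proposition \ref{adapt}}\label{pfadapt}
Let $\hat{\mathbb P}$ be the empirical measure of the held-out observations. Put $e_n=(p/n)^{1/4}$, $H_\zeta=\{Z\le W'\zeta\}$ and $H=H_{\zeta_0}$. The events $H_\zeta\cap\{Y\in I\}$, with $I$ an interval, form a VC class of dimension $O(p)$. So their empirical and true probabilities differ by $O_{\Prob}(e_n)$, uniformly \citep[Theorems 2.6.7 and 2.14.1]{VW}.

Choose $(\check\zeta,\check I)$ to maximize the absolute empirical covariance of the indicators of $H_\zeta$ and $\{Y\in I\}$. Its population value is $|G_0(I)-G_1(I)|\,|\mathrm{Cov}(\mathbf 1_H,\mathbf 1_{H_\zeta})|$. With $\varpi=\Prob(H)$ and $D_\zeta=\Prob(H\triangle H_\zeta)$, direct calculation gives
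\[
|\mathrm{Cov}(\mathbf 1_H,\mathbf 1_{H_\zeta})|\le\varpi(1-\varpi)-\min(\varpi,1-\varpi)\min(D_\zeta,1-D_\zeta),
\]
with equality at $\zeta_0$.

Given $W$, each of $\{U\le0\}$ and $\{U>0\}$ has probability at least $\delta\{f(0|W)-\omega_\delta(W)\}$, and $H_\zeta$ agrees with $H$ on one of them. By (III), the numbers $\varpi$, $1-\varpi$ and $1-D_\zeta$ are therefore bounded below. Since $\sup_I|G_0(I)-G_1(I)|>0$, it follows that $D_{\check\zeta}=O_{\Prob}(e_n)$. Let $\hat G_0$ and $\hat G_1$ be the laws of $Y$ under $\hat{\mathbb P}$, conditioned on $H_{\check\zeta}$ and on its complement. Then $\sup_I|\hat G_j(I)-G_j(I)|=O_{\Prob}(e_n)$.

Let $m=\lfloor\frac14\log_2(1/e_n)\rfloor$. Let $\mathcal I_m$ be the partition of $\R$ into the dyadic intervals of length $2^{-m}$ in $[-m,m)$ and two half-lines. On $I\in\mathcal I_m$ define
\[
\hat\ell=\log\frac{\hat G_0(I)+\sqrt{e_n}}{\hat G_1(I)+\sqrt{e_n}},\qquad
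\bar\ell=\log\frac{G_0(I)+\sqrt{e_n}}{G_1(I)+\sqrt{e_n}},\qquad
\ell_m=\log\frac{G_0(I)}{G_1(I)},
\]
with $\ell_m=0$ on null cells. Then $\sup|\hat\ell-\bar\ell|\cip0$ and $|\bar\ell|\le|\ell_m|$.

By the conditional Jensen inequality, $\int e^{a\ell_m}dG_0\le\int e^{a\ell}dG_0$ and $\int e^{-a\ell_m}dG_0\le1$. The symmetric bounds hold under $G_1$. This gives the exponential bound in (VI).

Martingale convergence gives $\ell_m\to\ell$ almost everywhere. If $I(y)$ is the cell containing $y$, then
\[
\int\frac{\sqrt{e_n}}{G_j(I(y))}\,G_j(dy)\le\sqrt{e_n}\,|\mathcal I_m|\to0 .
\]
As $G_0$ and $G_1$ are equivalent, $\bar\ell-\ell_m\to0$ in measure under both. The exponential bound gives uniform integrability, and so $\int|\hat\ell-\ell|\,d(G_0+G_1)\cip0$. \hfill$\square$

\end{document}
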